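\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{{\mathbb R}}
\newcommand{\go}{\rightsquigarrow}
\newcommand{\eps}{\varepsilon}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{CondC}{Condition (C$_y$)}
\newtheorem*{CondT}{Condition (T$_y$)}
\newtheorem*{CondW}{Condition (W$_y$)}
\newtheorem*{CondR}{Condition (R$^*$)}
\numberwithin{equation}{section}

\begin{document}
\title{A characterization of the Lavrentiev gap for one-dimensional scalar autonomous functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Let $F(y)=\int_0^1L(y,y')\,dt$, where $L:\R\times\R\to[0,+\infty]$ is merely Borel. We give necessary and sufficient conditions for a function $y$ of finite energy to be the limit in $W^{1,p}$ of Lipschitz functions that keep one or both of its end values and whose energy densities converge to that of $y$ in $L^1$. These conditions characterize the non-occurrence of the Lavrentiev gap when $L$ is lower semicontinuous, and for every Borel $L$ when $y$ spends no time at certain exceptional levels. The boundedness of $L$ on two Lipschitz graphs, assumed by Cerf and Mariconda, is replaced by the local integrability of $\inf_{0<\pm v\le M}(1+L(z,v))/|v|$ at the levels $z$ that $y$ crosses.
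\end{abstract}

\section{Introduction}
Consider the autonomous functional
\[F(y)=\int_0^1L(y(t),y'(t))\,dt,\]
where $L$ is Borel with values in $[0,+\infty]$ and one or both end values of $y$ are prescribed. The Lavrentiev gap occurs at a function of finite energy when it cannot be approximated, in norm and in energy, by Lipschitz functions with the same prescribed values. The Lavrentiev phenomenon occurs when restricting $F$ to Lipschitz functions raises its infimum. An introduction to the subject is given in \cite{CM2}.

The classical examples of Mani\`a \cite{Man} and of Ball and Mizel \cite{BM} depend explicitly on time. For autonomous problems with one end-point condition, Alberti and Serra Cassano \cite[Theorem 2.4]{ASC} ruled out the gap under the assumption
\begin{equation}\tag{B}
\text{for each $K>0$, $L$ is bounded on $\{|z|\le K,\ |v|\le r\}$ for some $r>0$.}
\end{equation}
An example of Alberti, reported in \cite{M1}, shows that (B) is not enough with two end-point conditions. Mariconda \cite{M1} treated that case by asking also that $L$ be bounded on $U\times\{|v|\le r\}$ for all $r$, with $U$ open in the range of $y$. In \cite{M2} he restricted the boundedness assumptions to the effective domain, for radially convex Lagrangians. These results allow vector valued functions.

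For real valued functions and one end-point condition, Cerf and Mariconda \cite[Theorem 4.1]{CM} proved that there is no gap at $y$ under their Condition (R$_y$): $L$ is bounded on the graphs of two Lipschitz functions $\rho^-<0<\rho^+$ defined on the range of $y$. They also found a real valued autonomous Lagrangian that exhibits the phenomenon. All the conditions above are sufficient, and none of them is necessary.

In this paper we obtain necessary and sufficient conditions in the scalar case, with either one or two end-point conditions. The basic quantities are
\begin{equation}\label{g}
g_M^\pm(z)=\inf\Big\{\frac{1+L(z,v)}{|v|}:\ v\in\R,\ 0<\pm v\le M\Big\},\qquad 0<M\le+\infty.
\end{equation}
They measure the least cost per unit length, in time and energy, of crossing the level $z$ at speed at most $M$. Theorem \ref{main} states that there are exactly three obstructions to a Lipschitz approximation of $y$ with convergence of the energy densities in $L^1$:
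\begin{itemize}
\item $y$ crosses a level, leaves its initial value or reaches its prescribed final value, and this cannot be done at bounded speed and finite cost;
\item $y$ is strictly monotone and its travel time cannot be adjusted;
\item $y$ pauses at a level where Lipschitz functions cannot follow it, and the pause cannot be imitated nearby.
\end{itemize}
Each of them is expressed explicitly in terms of $L$ and $y$. The first two force $F=+\infty$ on all the admissible Lipschitz functions near $y$, so only the third can produce a finite gap. The same conditions characterize the gap in the sense of \cite{CM} if $L$ is lower semicontinuous, or if $y$ makes no such pause. In the remaining case their sufficiency persists, but the total energies may converge by compensation in spite of the third obstruction (Example \ref{ex2}).

As a consequence we get a criterion on $L$ alone, relative to an interval $J$.
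\begin{CondR}
For each sign $\sigma$ and each compact interval $J'\subset J$ on which $g^\sigma_\infty$ is integrable, there is a finite $M$ such that $g^\sigma_M$ is integrable on $J'$.
\end{CondR}
\noindent
When $J$ is the range of $y$, this condition is strictly weaker than (R$_y$) and still excludes the gap with one end-point condition. With two end-point conditions it leaves only the situation of Alberti's example, where a single admissible function has finite energy. If $L$ is real valued, (R$^*$) on $\R$ is equivalent to the non-occurrence of the phenomenon for all pairs of end values (Corollary \ref{cor}).

\section{The functional, the gap and the conditions}
\subsection{The functional and the gap}
Throughout, $I=[0,1]$, $1\le p<+\infty$, and $L:\R\times\R\to[0,+\infty]$ is Borel. We fix $y\in W^{1,p}(I)$ with $F(y)<+\infty$ and consider the problems
\begin{align}
&\min F(u):\quad u\in W^{1,p}(I),\quad u(0)=y(0),\tag{P$_1$}\\
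&\min F(u):\quad u\in W^{1,p}(I),\quad u(0)=y(0),\quad u(1)=y(1).\tag{P$_2$}
\end{align}
A \emph{competitor} is a function that satisfies the constraints of the problem at hand.

\begin{definition}
There is \emph{no gap} at $y$ if there are Lipschitz competitors $y_h$ such that $y_h\to y$ in $W^{1,p}(I)$ and $F(y_h)\to F(y)$. If moreover $L(y_h,y_h')\to L(y,y')$ in $L^1(I)$, we say that $y$ is \emph{strongly approximable}. There is \emph{no phenomenon} if $F$ has the same infimum on the competitors and on the Lipschitz competitors.
\end{definition}

We use two classical results. The first is the area formula \cite[Chapter 3]{Leo}: for $u$ absolutely continuous on a compact interval and $f\ge0$ measurable,
\[\int f|u'|\,dt=\int_\R\ \sum_{t\in u^{-1}(z)}f(t)\,dz.\]
Thus $u$ maps null sets to null sets, and $u'=0$ a.e.\ on the preimage of a null set. Moreover, for a.e.\ $z$, the set $u^{-1}(z)$ is finite and consists of interior points where $u'$ exists and is not zero.

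The second is measurable selection \cite[Theorems 18.1 and 21.10]{Kec}: if $A\subset\R^2$ is Borel, its first projection is Lebesgue measurable, and there is a Borel function $V$ with $(z,V(z))\in A$ for a.e.\ $z$ in that projection. In particular, functions such as \eqref{g} are measurable. We replace them by Borel representatives when needed.

\subsection{Arcs and speeds}
Signs $\sigma\in\{+,-\}$ are identified with $\pm1$. We write $\langle a,b\rangle$ for the unoriented closed segment with ends $a,b$, and we set
\[\Lambda(z,v)=1+|v|^p+L(z,v),\qquad G^\pm(z)=\inf_{\pm v>0}\frac{\Lambda(z,v)}{|v|}.\]
Then $g^\pm_\infty\le G^\pm\le g_M^\pm+M^{p-1}$ for finite $M$. We also set $d(a,a)=0$ and
\[d(a,b)=\int_{\langle a,b\rangle}G^\sigma(z)\,dz,\qquad\text{where $\sigma$ is the sign of $b-a$.}\]
The function $d$ satisfies the triangle inequality, although it need not be symmetric or finite.

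An \emph{arc} is a $W^{1,p}$ function $w$ on a compact interval, possibly a point, whose \emph{size} $\int\Lambda(w,w')\,dt$ is finite. The length of the interval is its \emph{duration}, which is at most its size. Arcs are translated and concatenated freely. We write $a\go b$ if there is a Lipschitz arc from $a$ to $b$. This relation is reflexive and transitive.

A \emph{speed} of sign $\sigma$ on a bounded Borel set $Z$ is a Borel function $V$ with $\sigma V>0$ such that $\Lambda(z,V(z))/|V(z)|$ is integrable on $Z$. If $V$ is a positive speed on $[a,b]$, let $w$ be the inverse of $z\mapsto\int_a^zd\zeta/V(\zeta)$. The area formula gives $w(t)=a+\int_0^tV(w)\,ds$ and, for $N\ge0$ Borel,
\begin{equation}\label{cv}
\int N(w,w')\,dt=\int_a^b\frac{N(z,V(z))}{|V(z)|}\,dz.
\end{equation}
We call $w$ the \emph{arc of $V$}. It is Lipschitz if $V$ is bounded. Negative speeds give decreasing arcs in the same way. Reduction to monotone arcs is a classical device for scalar autonomous problems; see for instance \cite{CuM}.

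\begin{lemma}\label{join}
Let $a\ne b$ and let $\sigma$ be the sign of $b-a$. The following are equivalent:
\begin{enumerate}
\item[(i)] $a\go b$;
\item[(ii)] $g_M^\sigma$ is integrable on $\langle a,b\rangle$ for some finite $M$;
\item[(iii)] there is a bounded speed of sign $\sigma$ on $\langle a,b\rangle$.
\end{enumerate}
Moreover, every arc $u$ from $a$ to $b$ satisfies $d(a,b)\le\int_{\{u'\neq0\}}\Lambda(u,u')\,dt$.
\end{lemma}
\begin{proof}
If $u$ is an arc from $a$ to $b$, almost every $z\in\langle a,b\rangle$ has a preimage where $\sigma u'>0$. The area formula then gives the last assertion. It also gives $\int_{\langle a,b\rangle}g_M^\sigma\le\int(1+L(u,u'))$ when $|u'|\le M$, so (i) implies (ii). Under (ii), select $V$ with $0<\sigma V\le M$ and $(1+L(z,V))/|V|\le g_M^\sigma+1$ a.e.; this is a bounded speed. Under (iii), the arc of the speed gives (i).
\end{proof}

In particular, $a\go b$ passes to the subsegments of $\langle a,b\rangle$ with the same orientation. Let $\mu$ be the finite measure on $I$ with density $\Lambda(y,y')\mathbf 1_{\{y'\ne0\}}$. The lemma gives
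\begin{equation}\label{mu}
d(y(s),y(t))\le\mu([s,t])\qquad(0\le s\le t\le1).
\end{equation}
The next lemma shows that, once a bounded speed exists, bounded speeds are almost optimal.

\begin{lemma}\label{opt}
Let $a\go b$ with $\sigma(b-a)>0$, and let $Z\subset\langle a,b\rangle$ be Borel. Let $N:\R^2\to\,]-\infty,+\infty]$ be Borel, equal to $+\infty$ where $L$ is, and such that $|N|\le C\Lambda$ for a constant $C$. Set $\nu(z)=\inf_{\sigma v>0}N(z,v)/|v|$. For every real $m>\int_Z\nu$, there is a bounded speed $V$ of sign $\sigma$ on $Z$ such that
\[\int_Z\frac{N(z,V(z))}{|V(z)|}\,dz<m.\]
In particular, there are Lipschitz arcs from $a$ to $b$ whose size is arbitrarily close to $d(a,b)$.
\end{lemma}
\begin{proof}
Let $\rho$ be a bounded speed of sign $\sigma$ on $\langle a,b\rangle$. Since $\nu\le C\Lambda(z,\rho)/|\rho|$, there is an integrable Borel function $q>\nu$ with $\int_Zq<m$. Select $W$ of sign $\sigma$ such that $N(z,W)/|W|<q$ a.e.\ on $Z$. The sets
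\[A_k=\{z\in Z:\ |W|\le k,\ \Lambda(z,W)/|W|\le k\}\]
increase to almost all of $Z$. The function $V_k$ equal to $W$ on $A_k$ and to $\rho$ elsewhere is a bounded speed, and
\[\int_Z\frac{N(z,V_k)}{|V_k|}\le\int_{A_k}q+C\int_{Z\setminus A_k}\frac{\Lambda(z,\rho)}{|\rho|}\ \longrightarrow\ \int_Zq<m.\]
For the last assertion, take $N=\Lambda$ and use \eqref{cv}.
\end{proof}

\subsection{The three conditions}
Let $O^\sigma$ be the open set of the levels having a neighbourhood on which $g_M^\sigma$ is integrable for some finite $M$. By compactness and Lemma \ref{join}, $a\go b$ whenever $\sigma(b-a)>0$ and $\langle a,b\rangle\subset O^\sigma$. The \emph{side $\sigma$} of a level $c$ is the half-line $\{z:\sigma(z-c)>0\}$, and we put
\[J^\sigma_r(c)=\{z:\ 0<\sigma(z-c)<r\}.\]

\begin{definition}
Let $t\in I$ and $c=y(t)$. The time $t$ is \emph{$\sigma$-blocked} if one of the following holds:
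\begin{enumerate}
\item[(b1)] $y$ visits the side $\sigma$ of $c$ before $t$, and no $a$ on that side satisfies $a\go c$;
\item[(b2)] $y$ visits the side $\sigma$ of $c$ after $t$, and no $b$ on that side satisfies $c\go b$.
\end{enumerate}
A time that is blocked for neither sign is \emph{free}. We denote by $B_c^\sigma$ the set of the $\sigma$-blocked times at which $y=c$.
\end{definition}
Each of (b1) and (b2) defines the intersection of $y^{-1}(c)$ with an interval, so $B_c^\sigma$ is Borel. The first condition concerns crossings.

\begin{CondC}
If $s<t$ and $\sigma(y(t)-y(s))>0$, the interior of $\langle y(s),y(t)\rangle$ is contained in $O^\sigma$. Moreover, the time $0$ is free, and so is the time $1$ in the case of (P$_2$).
\end{CondC}

The second condition concerns the travel time. A level $a$ is \emph{recurrent} if $L(a,0)<+\infty$, or if $a\go a'\go a$ for some $a'\ne a$. Equivalently, some Lipschitz arc of positive duration goes from $a$ to $a$.

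\begin{CondT}
If $y'>0$ a.e., or if $y'<0$ a.e., then:
\begin{itemize}
\item for (P$_1$), either $y([0,1[)$ contains a recurrent level, or for all $t$ in a set of positive measure there is $\lambda\in\,]0,1[$ with $L(y(t),\lambda y'(t))<+\infty$;
\item for (P$_2$), for all $t$ in a set of positive measure there is $\lambda>1$ with $L(y(t),\lambda y'(t))<+\infty$.
\end{itemize}
\end{CondT}

The third condition concerns waiting, and is void unless some $B_c^\sigma$ has positive measure. In that case $L(c,0)<+\infty$, and for $\eps>0$ we set
\[D_c(z,v)=|v|^p+|L(z,v)-L(c,0)|,\qquad \kappa^\pm_{c,\eps}(z)=\sup_{\pm v>0}\frac{\eps-D_c(z,v)}{|v|}.\]
With $C_c=1+L(c,0)$ we have
\begin{equation}\label{kappa}
D_c\le C_c\Lambda,\qquad \kappa^\pm_{c,\eps}\ge-C_c\,G^\pm.
\end{equation}

\begin{CondW}
Whenever $|B_c^\sigma|>0$ and $\eps>0$, at least one of the following holds, with $J=J_\eps^\sigma(c)$:
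\begin{enumerate}
\item[(w1)] $D_c(z,0)<\eps$ for some $z\in J$;
\item[(w2)] $\kappa^+_{c,\eps}+\kappa^-_{c,\eps}>0$ on a subset of positive measure of $J\cap O^+\cap O^-$;
\item[(w3)] $\int_J\max\{\kappa^{-\sigma}_{c,\eps},0\}\,dz=+\infty$.
\end{enumerate}
\end{CondW}
These alternatives describe three ways of imitating a pause at $c$: stopping near $c$, oscillating near $c$, and moving slowly towards $c$.

\begin{lemma}\label{blocked}
Assume (C$_y$).
\begin{enumerate}
\item[(a)] The function $y$ takes at most countably many values at the blocked times. In particular, $y'=0$ at almost every blocked time.
\item[(b)] If $t\in B_c^\sigma$, then $y$ visits the side $\sigma$ of $c$ before $t$. Hence, for small $r$, $J_r^\sigma(c)\subset O^{-\sigma}$ and $G^{-\sigma}$ is integrable on $J_r^\sigma(c)$.
\item[(c)] If $t\in B_c^\sigma$ and some $t^*>t$ is free, then $y$ also visits that side after $t$.
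\end{enumerate}
\end{lemma}
\begin{proof}
By symmetry, let $t\in B_c^+$.

(a) Under (b1), $c\notin O^-$, whereas (C$_y$) gives $J_r^+(c)\subset O^-$ for small $r$. So $c$ is an end of a component of $O^-$. Under (b2) the same holds with $O^+$.

(b) Suppose that $y\le c$ on $[0,t]$. Then (b2) holds. If $y(0)=c$, the time $0$ is blocked. If $y(0)<c$, then $c\in O^+$ by (C$_y$), against (b2). Both are impossible. The second assertion follows from (C$_y$) and \eqref{mu}.

(c) Suppose that $y\le c$ on $[t,1]$. Then (b1) holds, so $c\notin O^-$, and (C$_y$) prevents $y$ from going below $c$ after $t$. Thus $y=c$ on $[t,1]$ and $t^*$ satisfies (b1), a contradiction.
\end{proof}

\section{Occurrence of the Lavrentiev gap for (P$_1$) and (P$_2$)}
\begin{proposition}\label{nec1}
Assume that $y$ is not Lipschitz and that (C$_y$) or (T$_y$) fails. Then $F(u)=+\infty$ for every Lipschitz competitor $u$ close enough to $y$ in the uniform norm. If (T$_y$) fails for (P$_2$), then $y$ is the only competitor of finite energy.
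\end{proposition}
\begin{proof}
Suppose that Lipschitz competitors $u_h$ of finite energy converge uniformly to $y$. For $s<t$ we have $u_h(s)\go u_h(t)$, and Lemma \ref{join} gives the inclusions in (C$_y$). If $y(t)$ is on the side $\sigma$ of $y(0)$, so is $u_h(t)$ for large $h$, and $y(0)\go u_h(t)$. Thus $0$ is free, and likewise $1$ is free for (P$_2$). So (C$_y$) holds.

Suppose now that (T$_y$) fails, say with $y'>0$ a.e. Let $[\alpha,\beta]=y(I)$ and $V=y'\circ y^{-1}$, so that $\int_\alpha^{y(t)}dz/V=t$ for all $t$.

For (P$_2$), at almost every $z\in[\alpha,\beta]$ we have $L(z,v)=+\infty$ for all $v>V(z)$. Let $u$ be a competitor of finite energy. Given $t$, choose $t'$ with $u(t')=y(t)$. The area formula on $[0,t']$ and on $[t',1]$ gives
\[t'\ge\int_\alpha^{y(t)}\frac{dz}V=t,\qquad 1-t'\ge\int_{y(t)}^\beta\frac{dz}V=1-t.\]
Hence $t'=t$ and $u=y$.

For (P$_1$), no level of $[\alpha,\beta[$ is recurrent, and at almost every such level $L(z,v)=+\infty$ for $0<v<V(z)$. Since $V$ is not essentially bounded, there is no bounded positive speed on $[\alpha,\beta]$. Suppose that $u$ is a Lipschitz competitor of finite energy with $u(1)>\alpha$. By Lemma \ref{join}, $u<\beta$. Moreover $u$ takes each value of $[\alpha,\beta[$ at most once, so it never goes below $\alpha$ and is strictly increasing. Since $L(\cdot,0)=+\infty$ on $[\alpha,\beta[$, we have $u'>0$ a.e. We reach the contradiction
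\[1=\int_\alpha^{u(1)}\frac{dz}{u'(u^{-1}(z))}\le\int_\alpha^{u(1)}\frac{dz}{V}<1.\qedhere\]
\end{proof}

\begin{proposition}\label{nec2}
If (C$_y$) holds and (W$_y$) fails, then $y$ is not strongly approximable.
\end{proposition}
\begin{proof}
Suppose that $(y_h)$ approximates $y$ strongly. By symmetry, assume that $|B_c^+|>0$ and that (w1), (w2), (w3) fail for some $\eps$. They then fail for every smaller $\eps$. Write $J=J_\eps^+(c)$ and $\kappa^\pm=\kappa^\pm_{c,\eps}$. By Lemma \ref{blocked}(b), we may assume that $J\subset O^-$ and that
\[H=\max\{\kappa^-,0\}+C_cG^-\]
is integrable on $J$.

One of (b1), (b2) holds on a set $B\subset B_c^+$ of positive measure, and $D_c(y,y')=0$ a.e.\ on $B$. By the Lebesgue differentiation theorem there are $s<t$ in $B$ such that $|y-c|<\eps/2$ on $[s,t]$ and
\begin{equation}\label{pos}
\int_s^t\big(\eps-D_c(y,y')\big)\,dt'>0.
\end{equation}
For large $h$ we have $y_h>c$ on $[s,t]$. Indeed, under (b1), $y_h$ exceeds $c$ at a fixed time before $s$ and cannot come back to $c$. Under (b2), it exceeds $c$ at a fixed time after $t$ and cannot have taken the value $c$ earlier. So $u=y_h|_{[s,t]}$ is a Lipschitz arc in $J$.

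As (w1) fails, $\eps-D_c(u,u')\le0$ where $u'=0$. Therefore
\[\int_s^t\big(\eps-D_c(u,u')\big)\,dt'\le\int_J\ \sum_{t'\in u^{-1}(z)}\frac{\eps-D_c(z,u'(t'))}{|u'(t')|}\,dz.\]
For a.e.\ $z$, the signs of $u'$ alternate along the finite set $u^{-1}(z)$. Group its points in consecutive pairs. If there is a pair, then $z\in O^+\cap O^-$ by Lemma \ref{join}, and each pair contributes at most $\kappa^+(z)+\kappa^-(z)\le0$, because (w2) fails. A point remains unpaired only if $z\in\langle u(s),u(t)\rangle$. If $u'<0$ there, it contributes at most $\kappa^-(z)\le H(z)$. If $u'>0$ there, then $z\in O^+\cap O^-$, and it contributes at most $\kappa^+(z)\le-\kappa^-(z)\le H(z)$, by \eqref{kappa}. Hence
\[\int_s^t\big(\eps-D_c(y_h,y_h')\big)\,dt'\le\int_{\langle y_h(s),y_h(t)\rangle}H\,dz\longrightarrow0.\]
This contradicts \eqref{pos}, since $D_c(y_h,y_h')\to D_c(y,y')$ in $L^1(I)$.
\end{proof}

\begin{example}\label{ex1}
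Let $p=1$, $\gamma>0$, $A(z)=\frac14|z|^{-2\gamma}$, and
\[L(z,v)=\big(v^2-A(z)\big)^2v^2\quad(z\ne0),\qquad L(0,v)=1.\]
The case $\gamma=1$ is the example of \cite[Section 3]{CM}. For every $\gamma$, Condition (R$_y$) fails at each non-constant $y$ with $y(0)=0$. Fix a finite $M$. For $z\neq0$ small and $0<|v|\le M$ we have
\[\frac{1+L(z,v)}{|v|}\ge\frac1{|v|}+\frac{A^2|v|}4\ge A,\]
while $|v|=1/A$ gives a value at most $2A$. Thus $A\le g_M^\pm\le2A$ near $0$.

If $\gamma\ge1/2$, the only Lipschitz function of finite energy starting from $0$ is the constant, whose energy is $1$. The increasing solution of $y'=1/(2y^\gamma)$, $y(0)=0$, has energy $0$, so the phenomenon occurs. If $\gamma<1/2$, then $g_1^\pm$ are locally integrable, and Corollary \ref{cor} below excludes the gap for both problems.
\end{example}

\begin{example}\label{ex2}
Consider (P$_1$) with $p=1$. Let $y(t)=1-\sqrt{1-2t}$ on $[0,1/2]$ and $y=1$ on $[1/2,1]$. Given a Borel function $\ell\ge0$, put
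\[L\Big(z,\frac1{1-z}\Big)=0,\quad L(z,0)=\ell(z)\quad(0\le z<1),\qquad L(1,0)=1,\]
and $L=+\infty$ elsewhere. Then $F(y)=1/2$, Conditions (C$_y$) and (T$_y$) hold, and $B_1^-=[1/2,1]$. Condition (W$_y$) means that $\liminf_{z\to1^-}|\ell(z)-1|=0$.

A Lipschitz competitor of finite energy stays below $1$ and is at rest for a time larger than $1/2$. If $\ell=2$, then $L$ is lower semicontinuous and the infimum over the Lipschitz competitors is $1$: the gap is positive and finite. If instead $\ell=0$ on the rationals and $\ell=2$ elsewhere, then (W$_y$) fails, but there is no gap at $y$. It suffices to share the pause equally between a rational and an irrational level close to $1$.
\end{example}

\section{Non-occurrence of the Lavrentiev gap and phenomenon for (P$_1$) and (P$_2$)}
\subsection{Non-occurrence of the gap}
\begin{theorem}[\textbf{Characterization of the Lavrentiev gap}]\label{main}
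Let $L:\R\times\R\to[0,+\infty]$ be Borel, and let $y\in W^{1,p}(I)$ be a non-Lipschitz function with $F(y)<+\infty$. The following hold for each of the problems (P$_1$) and (P$_2$).
\begin{enumerate}
\item The function $y$ is strongly approximable if and only if (C$_y$), (T$_y$) and (W$_y$) hold.
\item If $L$ is lower semicontinuous, there is no gap at $y$ if and only if these three conditions hold.
\item Assume that all the sets $B_c^\sigma$ are null, as happens when the level sets of $y$ are null. Then there is no gap at $y$ if and only if (C$_y$) and (T$_y$) hold, and if and only if $y$ is a uniform limit of Lipschitz competitors of finite energy.
\end{enumerate}
\end{theorem}

\begin{remark}
The last property in Claim 3 requires no bound on the energies of the competitors. If $y$ is Lipschitz, it is trivially strongly approximable.
\end{remark}

As in \cite{ASC,CM}, we keep $y$ on a large set of times and modify it elsewhere. Here $g_M^\pm$ are only locally integrable and $y$ may cross the same level many times, so slowing $y$ down can produce an infinite energy. We use instead finitely many monotone pieces and pauses, joined by Lemma \ref{opt}, and correct the duration afterwards. The idea of using up time by going back and forth is taken from \cite{CM}. That of compensating a delay by an acceleration elsewhere comes from \cite{CFM,M1}.

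We equip $\R^3$ with the $\ell^1$ norm and set
\[\Phi(z,v)=\big(1,\ |v|^{p-1}v,\ L(z,v)\big),\]
so that $|\Phi|=\Lambda$ and $|\Phi-\Phi(c,0)|=D_c$. For an arc $w$ on $[0,T]$, let $\Phi_w\in L^1(\R,\R^3)$ be equal to $\Phi(w,w')$ on $[0,T]$ and to $0$ elsewhere. Since
\[|v_1-v_2|^p\le2^{p-1}\big||v_1|^{p-1}v_1-|v_2|^{p-1}v_2\big|,\]
the norm $\|\Phi_w-\Phi_y\|_1$ controls the differences of the durations, of the derivatives in $L^p$, and of the energy densities in $L^1$. We estimate it with a variant of \cite[Lemma 2.7]{ASC}.

\begin{lemma}\label{match}
Let $f\in L^1(\R,\R^3)$. There is a function $\omega$, with $\omega(\eta)\to0$ as $\eta\to0$, having the following property. If $K,K'\subset\R$ are measurable, $\varphi:K\to K'$ carries the Lebesgue measure of $K$ to that of $K'$, and $|\varphi(t)-t|\le\eta$ on $K$, then for every $\tilde f\in L^1(\R,\R^3)$,
\[\|\tilde f-f\|_1\le\omega(\eta)+\int_K|\tilde f\circ\varphi-f|+\int_{\R\setminus K'}|\tilde f|+\int_{\R\setminus K}|f|.\]
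\end{lemma}
\begin{proof}
Let $\omega(\eta)/2$ be the supremum of $\int_K|f\circ\varphi-f|$ over all such $K,K',\varphi$. For $f_0$ continuous with compact support, this integral is at most $2\|f-f_0\|_1+\int_K|f_0\circ\varphi-f_0|$. The last term tends to $0$ with $\eta$, uniformly in $\varphi$. So $\omega(\eta)\to0$. It remains to add to $\int_{\R\setminus K'}|\tilde f|$ the two estimates
\[\int_{K'}|\tilde f-f|\le\int_K|\tilde f\circ\varphi-f|+\frac{\omega(\eta)}2,\qquad
\int_{\R\setminus K'}|f|\le\int_{\R\setminus K}|f|+\frac{\omega(\eta)}2.\qedhere\]
\end{proof}

\begin{remark}\label{passage}
Let $y$ be injective on a Borel set $K$. Let $w$ be the arc of a speed $V$, defined on a segment containing $y(K)$, such that $V(y)=y'$ a.e.\ on $K$. For $t\in K$, let $\varphi(t)$ be the time at which $w$ takes the value $y(t)$. Then $|\varphi(A)|=\int_{y(A)}dz/|V|=|A|$ for every Borel $A\subset K$. So $\varphi:K\to\varphi(K)$ preserves the measure, and $\Phi_w\circ\varphi=\Phi_y$ a.e.\ on $K$.
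\end{remark}

\begin{lemma}\label{wait}
Assume (C$_y$) and (W$_y$), and let $|B_c^\sigma|>0$. For every $\eps>0$ there is a Lipschitz arc $w:[0,1]\to J_\eps^\sigma(c)$ with $\int_0^1D_c(w,w')\,dt\le2\eps$.
\end{lemma}
\begin{proof}
We may assume that $\sigma=+$ and that Lemma \ref{blocked}(b) applies to $J=J_\eps^+(c)$. Write $\kappa^\pm=\kappa^\pm_{c,\eps}$. It suffices to find a Lipschitz arc in $J$ of duration $T\ge1$ along which $\int(\eps-D_c)\ge0$. Indeed, one of its first $\lfloor T\rfloor$ unit portions then satisfies $\int D_c\le\eps T/\lfloor T\rfloor\le2\eps$.

Under (w1), take a constant. Under (w2), the function $\min\{\kappa^++\kappa^-,1\}$ is locally integrable on the open set $J\cap O^+\cap O^-$, by \eqref{kappa}. By Lebesgue differentiation, this set contains a segment $[a,b]$ with $\int_a^b\kappa^++\int_a^b\kappa^->0$. Lemma \ref{opt} with $N=D_c-\eps$ gives a Lipschitz arc from $a$ to $b$ and back along which $\int(\eps-D_c)>0$. Repeat it until the duration exceeds $1$.

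Under (w3), since $\kappa^-\ge-C_cG^-\in L^1(J)$, there is $[a,b]\subset J\subset O^-$ with $\int_a^b\kappa^->\eps$. Lemma \ref{opt} gives a decreasing Lipschitz arc from $b$ to $a$ with $\int(\eps-D_c)>\eps$. Its duration is necessarily larger than $1$.
\end{proof}

For a blocked time $t$, put $\sigma(t)=+$ if $t$ is $+$-blocked, and $\sigma(t)=-$ otherwise. An \emph{$r$-position} for a time $t$ is the point $y(t)$ if $t$ is free, and any point of $J_r^{\sigma(t)}(y(t))$ if $t$ is blocked.

\begin{lemma}\label{link}
Assume (C$_y$). Let $0\le s<t\le t^*$ with $t^*$ free, and let $\delta>0$. If $r$ is small enough, any $r$-position $x$ for $s$ can be joined to any $r$-position $x'$ for $t$ by a Lipschitz arc of size at most $\mu([s,t])+\delta$.
\end{lemma}
\begin{proof}
We first show that $x\go x'$. The case $x=x'$ is trivial, and by symmetry we may assume that $x<x'$. If $s$ is blocked with $\sigma(s)=-$, Lemma \ref{blocked}(b) gives $\tilde s<s$ with $y(\tilde s)<y(s)$; otherwise put $\tilde s=s$. If $t$ is blocked with $\sigma(t)=+$, Lemma \ref{blocked}(c) gives $\tilde t>t$ with $y(\tilde t)>y(t)$; otherwise put $\tilde t=t$. These times do not depend on $r,x,x'$. For small $r$,
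\[y(\tilde s)\le x<x'\le y(\tilde t).\]
Equality on the left requires that $\tilde s=s$ be free, and then $x\go a$ for all $a$ slightly larger than $x$. Equality on the right requires that $\tilde t=t$ be free, and then $b\go x'$ for all $b$ slightly smaller than $x'$. Since $]y(\tilde s),y(\tilde t)[\,\subset O^+$, we get $x\go x'$ in all cases.

By \eqref{mu},
\[d(x,x')\le d(x,y(s))+\mu([s,t])+d(y(t),x').\]
If $s$ is blocked, $y$ visits the side $\sigma(s)$ of $y(s)$ both before and after $s$. So $G^+$ and $G^-$ are integrable on that side near $y(s)$, and $d(x,y(s))\to0$ as $r\to0$. The same holds for $d(y(t),x')$. We conclude with Lemma \ref{opt}.
\end{proof}

We can now approximate $y$ if the duration is allowed to vary.

\begin{proposition}\label{free}
Assume (C$_y$) and (W$_y$). Let $t^*>0$ be free and $f=\Phi_y\mathbf 1_{[0,t^*]}$. There are Lipschitz arcs $w:[0,T]\to\R$ from $y(0)$ to $y(t^*)$ with $\|\Phi_w-f\|_1$ arbitrarily small. If $y'=0$ on a subset of positive measure of $[0,t^*]$, we may also require $T\le t^*$.
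\end{proposition}
\begin{proof}
\emph{Choice of the blocks.} Let $P^+,P^-,P^0$ be the sets of the free times in $]0,t^*[$ where $y'$ is positive, negative or zero. By Lemma \ref{blocked}(a), up to a null set, $]0,t^*[$ is the disjoint union of countably many classes: these three sets, and those of the sets
\[\{t\in\,]0,t^*[\,:\ t\text{ blocked},\ y(t)=c,\ y'(t)=0,\ \sigma(t)=\sigma\}\]
that have positive measure.

Fix $\eta>0$. There are compact sets $K_1,\dots,K_n$ of positive measure, called blocks, with the following properties, where $s_j=\min K_j$, $t_j=\max K_j$ and $K=\bigcup_jK_j$:
\begin{enumerate}
\item $t_j<s_{j+1}$ for $j<n$, and $\int_{\R\setminus K}|f|\le\eta$;
\item each $K_j$ lies in one class, and $f$ is finite with oscillation at most $\eta$ on $K_j$;
\item if $K_j\subset P^\pm$, then $\pm y$ is strictly increasing on $K_j$.
\end{enumerate}
To see this, notice that $P^\pm$ is covered by the increasing sequence of closed sets
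\[E_k^\pm=\big\{t:\ \pm(y(t')-y(t))(t'-t)\ge|t'-t|^2/k\ \text{ for all }t'\in I,\ |t'-t|<1/k\big\}.\]
Keep finitely many classes. By Lusin's theorem, choose in each of them a large compact subset on which $f$ is continuous, contained in some $E_k^\pm$ when the class is $P^\pm$. These compact sets are at positive distance from each other. Cut them along a fine grid, remove small open neighbourhoods of the grid points, and discard the null pieces.

Put $Q=[0,t^*]\setminus K$. Then $|Q|\le\eta$ and $\mu(Q)\le\eta$. If $\{y'=0\}\cap[0,t^*]$ has positive measure, we can also arrange that
\begin{equation}\label{short}
\mu(Q)<|Q|.
\end{equation}
Indeed, first exclude from $K$ a part of that set of small measure $m>0$. This part is $\mu$-null, so the above choices can be made with $\mu(Q)<m$.

\emph{Construction of the arc.} Put $e_j=t_j$ if $K_j\subset P^+\cup P^-$, and $e_j=s_j$ otherwise. Put also $e_0=0$ and $s_{n+1}=t^*$. Let $0<\delta\le\eta/(2n+1)$, and choose $r$ so that Lemma \ref{link} applies to all the pairs of times $e_j<s_{j+1}$. To each block we associate a Lipschitz arc $w_j$, going from an $r$-position for $s_j$ to an $r$-position for $e_j$. We also define a nondecreasing, measure preserving map $\varphi_j$ from $K_j$ onto a subset of the domain of $w_j$.

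a) Let $K_j\subset P^+$; the case of $P^-$ is symmetric. By Lemma \ref{link}, $y(s_j)\go y(t_j)$. The set $Z_j=[y(s_j),y(t_j)]\setminus y(K_j)$ is the disjoint union of the intervals $]y(a),y(b)[$, where $]a,b[$ runs over the components of $[s_j,t_j]\setminus K_j$. By \eqref{mu}, $\int_{Z_j}G^+\le\mu([s_j,t_j]\cap Q)$. Lemma \ref{opt} gives a bounded positive speed $V$ on $Z_j$ with
\[\int_{Z_j}\frac{\Lambda(z,V)}{V}\,dz\le\mu([s_j,t_j]\cap Q)+\delta.\]
Extend it by $V(y(t))=y'(t)$ for $t\in K_j$. This is a bounded speed on $[y(s_j),y(t_j)]$. Let $w_j$ be its arc, and let $\varphi_j$ be the map of Remark \ref{passage}.

b) If $K_j\subset P^0$, let $w_j$ be the constant $y(s_j)$ on $[0,|K_j|]$, and let $\varphi_j(t)=|K_j\cap[0,t]|$. Then $|\Phi_{w_j}\circ\varphi_j-f|\le\eta$ a.e.\ on $K_j$.

c) If $K_j$ lies in the blocked class associated with $c$ and $\sigma$, then $f=\Phi(c,0)$ on $K_j$. By Lemma \ref{wait} there is a Lipschitz arc $w_j:[0,|K_j|]\to J_r^\sigma(c)$ with $\int D_c(w_j,w_j')\le\delta$. With $\varphi_j$ as in b), we get $\int_{K_j}|\Phi_{w_j}\circ\varphi_j-f|\le\delta$.

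Join $y(0),w_1,\dots,w_n,y(t^*)$ in this order by the $n+1$ arcs of Lemma \ref{link}. The result $w:[0,T]\to\R$ is Lipschitz, being a finite concatenation of Lipschitz arcs. After translation, the maps $\varphi_j$ form a nondecreasing, measure preserving map $\varphi$ from $K$ onto a set $K'\subset[0,T]$.

\emph{Estimates.} The intervals $[e_j,s_{j+1}]$ and the intervals $[s_j,t_j]$ of case a) do not overlap, and the blocks of cases b) and c) are $\mu$-null. Hence
\begin{equation}\label{rest}
T-|K|\le\int_{\R\setminus K'}|\Phi_w|\le\mu(Q)+(2n+1)\delta\le2\eta.
\end{equation}
For $t\in K$ we have $|K'\cap[0,\varphi(t)]|=|K\cap[0,t]|$, so that
\[|\varphi(t)-t|\le\max\{T-|K|,|Q|\}\le2\eta.\]
Moreover $\int_K|\Phi_w\circ\varphi-f|\le\eta+n\delta\le2\eta$. Lemma \ref{match} yields $\|\Phi_w-f\|_1\le\omega(2\eta)+5\eta$. Finally, if \eqref{short} holds and $\delta$ is small enough, \eqref{rest} gives $T\le|K|+|Q|=t^*$.
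\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The conditions of Claim 1 are necessary by Propositions \ref{nec1} and \ref{nec2}. Claim 3 follows from Claim 1 and Proposition \ref{nec1}.

Claim 2 also follows from Claim 1. Indeed, let $L$ be lower semicontinuous, $y_h\to y$ in $W^{1,p}(I)$ and $F(y_h)\to F(y)$. Along a subsequence, the positive part of $L(y,y')-L(y_h,y_h')$ tends to $0$ a.e., hence in $L^1$ by dominated convergence. As the integrals converge, $L(y_h,y_h')\to L(y,y')$ in $L^1$.

It remains to prove that the three conditions are sufficient. We call \emph{approximating sequence} a sequence of Lipschitz arcs $w_h:[0,T_h]\to\R$ such that $\Phi_{w_h}\to\Phi_y$ in $L^1$, $w_h(0)=y(0)$ and, for (P$_2$), $w_h(T_h)=y(1)$. Then $T_h\to1$, and $w_h-y$ tends uniformly to $0$ on the common domain. We need such a sequence with $T_h=1$. For (P$_1$) it is enough that $T_h\ge1$, since we may restrict $w_h$ to $I$. Let $[\alpha,\beta]=y(I)$.

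\emph{Step 1: a final pause in} (P$_1$). Suppose that $y=c$ on $[\bar t,1]$, with $0<\bar t<1$ and $\bar t$ minimal. If $\bar t$ is free, apply Proposition \ref{free} with $t^*=\bar t$, continue with the constant $c$, and restrict to $I$.

Otherwise $\bar t$ satisfies (b1), say with $\sigma=+$, and $[\bar t,1]\subset B_c^+$. Since $c\notin O^-$, Condition (C$_y$) gives $y\ge c$ near $\bar t$. Now $y$ takes uncountably many values on each $[t,\bar t\,]$ with $t<\bar t$. By Lemma \ref{blocked}(a) there are free times $t_h^*\uparrow\bar t$ with $y(t_h^*)>c$. For $c<x<y(t_h^*)$ we have $y(t_h^*)\go x$, by (C$_y$) and the freeness of $t_h^*$, and $d(y(t_h^*),x)\le\mu([t_h^*,\bar t\,])$. Concatenate:
\begin{itemize}
\item an arc of Proposition \ref{free} for $t_h^*$, with error at most $1/h$;
\item a connecting arc of size at most $\mu([t_h^*,\bar t\,])+1/h$, given by Lemma \ref{opt};
\item an arc of Lemma \ref{wait}, with values in $]c,y(t_h^*)[$ and $\int D_c\le1/h$.
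\end{itemize}
The restrictions to $I$ approximate $y$ strongly.

From now on we exclude this case. An approximating sequence then exists by Proposition \ref{free}. For (P$_2$) take $t^*=1$. For (P$_1$) take free times tending to $1$, which exist by Lemma \ref{blocked}(a).

\emph{Step 2: insertion and deletion of loops.} A loop is an arc with equal end values. If $\tilde w$ is obtained from $w$ by inserting a loop of duration $\theta$ and size $S$, then
\[\|\Phi_{\tilde w}-\Phi_y\|_1\le\|\Phi_w-\Phi_y\|_1+\|\Phi_y(\cdot+\theta)-\Phi_y\|_1+S+\sup_s\int_s^{s+\theta}|\Phi_y|.\]
If a loop of duration $\theta$ is deleted, the same bound holds without the last two terms. So a sequence remains approximating when we insert Lipschitz loops whose size tends to $0$, or delete loops whose duration tends to $0$.

Let $Y$ be the union of $]\alpha,\beta[$ and of the prescribed end values. Suppose that $Y$ contains a recurrent level $a$. For every small $\theta>0$ there is a Lipschitz loop at $a$ of duration $\theta$, whose size tends to $0$ with $\theta$. This is clear if $L(a,0)<+\infty$. Otherwise, take bounded speeds $V^\pm$ of both signs on a segment $\langle a,a'\rangle$, and follow them from $a$ to a point $x$ and back. The duration $\int_{\langle a,x\rangle}(1/|V^+|+1/|V^-|)$ is continuous and strictly increasing in $|x-a|$, and the size tends to $0$ as $x\to a$.

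Every approximating sequence takes the value $a$ for large $h$. When $T_h<1$, insert there a loop of duration $1-T_h$. Thus, if $Y$ contains a recurrent level, the proof is complete for (P$_1$). It is also complete for (P$_2$) once we have an approximating sequence with $T_h\le1$.

\emph{Step 3: neither $y'>0$ a.e.\ nor $y'<0$ a.e.} In this case $Y$ contains a recurrent level. Indeed, if $y$ is not monotone, it crosses some open interval in both directions, and this interval lies in $O^+\cap O^-$. If $y$ is monotone, then $|\{y'=0\}|>0$, so $L(y(t),0)<+\infty$ for some $t<1$. We have $y(t)\in Y$, because the case of Step 1 is excluded.

It remains to obtain $T_h\le1$ for (P$_2$). If $|\{y'=0\}|>0$, this is part of Proposition \ref{free}. Otherwise $y$ is not monotone and is constant on no interval. For each $k$, it is then non-monotone on some interval of length $1/k$, since strict monotonicity would propagate along overlapping intervals. Up to symmetry, there are $s<\tau<t<1$ and a level $c$ with
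\[t-s\le1/k,\qquad y(\tau)>c>\max\{y(s),y(t)\}.\]
Choose $\theta>0$ such that $y>c$ on $[\tau-\theta,\tau+\theta]$, and take any approximating sequence. For large $h$ we have $T_h\le1+2\theta$, and the component of $\{w_h>c\}$ containing $\tau$ defines a loop of duration between $2\theta$ and $1/k$. Delete this loop for an index $h=h(k)\ge k$. As $k\to\infty$, we obtain the required sequence.

\emph{Step 4: $y'>0$ a.e.} The case $y'<0$ a.e.\ is symmetric. For (P$_1$) we have $Y=y([0,1[)$, and by Step 2 we may assume that this set contains no recurrent level. Let $V$ be a speed on $[\alpha,\beta]$ equal to $y'\circ y^{-1}$ a.e. By (T$_y$) and measurable selection, there are a Borel set $Z\subset[\alpha,\beta]$ of positive measure and a positive Borel function $W$ on $Z$ with $L(z,W)<+\infty$ and
\[W<V\ \text{ for (P$_1$)},\qquad W>V\ \text{ for (P$_2$)}.\]
Shrinking $Z$, we may assume that $\sup Z<\beta$ and that $V$, $W$ and $\Lambda(z,W)/W$ are bounded on $Z$.

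Put $b_h=\beta$ for (P$_2$). For (P$_1$), choose $b_h\in\,]\sup Z,\beta[$ tending to $\beta$. By (C$_y$) we have $\alpha\go b_h$, so there is a bounded positive speed $\rho_h$ on $[\alpha,b_h]$. Take $k_h\ge\max\{\sup\rho_h,\sup_ZV\}$ so large that
\[\int_{[\alpha,b_h]\cap\{V>k_h\}}\Big(\frac{\Lambda(z,V)}V+\frac{\Lambda(z,\rho_h)}{\rho_h}\Big)dz\le\frac1h.\]
On $[\alpha,b_h]$, let $V_h=\rho_h$ where $V>k_h$, and $V_h=V$ elsewhere. The duration $T_h=\int_\alpha^{b_h}dz/V_h$ tends to $1$, and $T_h\ge1$ for (P$_2$). For (P$_1$) with $T_h\ge1$, we leave $V_h$ unchanged. In the other cases, for large $h$, choose by continuity a set $Z_h=Z\cap\,]-\infty,z_h]$ such that
\[\int_{Z_h}\Big|\frac1W-\frac1V\Big|\,dz=|T_h-1|,\]
and replace $V_h$ by $W$ on $Z_h$. The duration becomes exactly $1$. Since the integrand is positive, $|Z_h|\to0$.

Let $w_h$ be the arc of the bounded speed $V_h$ so obtained, and let $X_h=\{z\in[\alpha,b_h]:V_h=V\}$. By construction,
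\[\eta_h=\int_{[\alpha,\beta]\setminus X_h}\frac{\Lambda(z,V)}V\,dz+\int_{[\alpha,b_h]\setminus X_h}\frac{\Lambda(z,V_h)}{V_h}\,dz\longrightarrow0.\]
The map of Remark \ref{passage} on $K=y^{-1}(X_h)$ satisfies $|\varphi(t)-t|\le\eta_h$. Lemma \ref{match} gives $\|\Phi_{w_h}-\Phi_y\|_1\le\omega(\eta_h)+\eta_h\to0$, which completes the proof.
\end{proof}

\subsection{Non-occurrence of the phenomenon}
We turn to Condition (R$^*$), stated in the introduction.

\begin{corollary}[\textbf{Non-occurrence of the Lavrentiev phenomenon}]\label{cor}
Let $L:\R\times\R\to[0,+\infty]$ be Borel.
\begin{enumerate}
\item Let $y\in W^{1,p}(I)$ have finite energy, and assume (R$^*$) on $y(I)$. Then $y$ is strongly approximable for (P$_1$). It is also strongly approximable for (P$_2$), unless it is non-Lipschitz and is the only competitor of finite energy.
\item Assume (R$^*$) on $\R$. Then the phenomenon does not occur for (P$_1$). It occurs for (P$_2$) if and only if exactly one competitor has finite energy and this competitor is not Lipschitz.
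\item If $L$ is real valued and $p=1$, the following are equivalent:
\begin{enumerate}
\item (R$^*$) holds on $\R$;
\item there is no gap for (P$_2$) at any function of finite energy;
\item there is no phenomenon for (P$_2$), whatever the two end values.
\end{enumerate}
\end{enumerate}
\end{corollary}
\begin{proof}
1. We may assume that $y$ is not Lipschitz. By \eqref{mu}, the inequality $g_\infty^\pm\le G^\pm$ and Lemma \ref{join}, Condition (R$^*$) gives $y(s)\go y(t)$ for all $s<t$. Thus every time is free, (C$_y$) holds and (W$_y$) is void. If $y'>0$ a.e., there is a bounded positive speed on $y(I)$, and it is smaller than $y'\circ y^{-1}$ on a set of positive measure. The case $y'<0$ a.e.\ is symmetric. So (T$_y$) holds for (P$_1$). If it fails for (P$_2$), then $y$ is the only competitor of finite energy, by Proposition \ref{nec1}. We conclude with Theorem \ref{main}.

2. Apply Claim 1 to each competitor of finite energy.

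3. For a real valued $L$, Condition (T$_y$) always holds, so (a) implies (b). Clearly (b) implies (c). Assume (c), and let $g_\infty^\sigma$ be integrable on $\langle a,b\rangle$, with $\sigma(b-a)>0$. Since $G^\sigma=g_\infty^\sigma+1$, measurable selection gives a speed of sign $\sigma$ on this segment. Cut its arc into finitely many arcs of duration at most $1$, at points $a=a_0,\dots,a_m=b$. Extend each of them by a constant to a function on $I$, which has finite energy. By (c), there is a Lipschitz function of finite energy with the same end values. Hence $a_i\go a_{i+1}$ for all $i$, and $a\go b$. Lemma \ref{join} gives (a).
\end{proof}

\begin{remark}
Condition (R$^*$) holds on $J$ if there are measurable, locally bounded functions $\rho^-<0<\rho^+$ on $J$ such that
\[\frac{1+L(z,\rho^\pm(z))}{|\rho^\pm(z)|}\quad\text{are integrable on the compact subsets of }J.\]
Claim 1 therefore contains \cite[Theorem 4.1]{CM}, with a stronger convergence. The functions $\rho^\pm$ need be neither continuous nor bounded away from $0$, and $L$ may be unbounded on their graphs. Example \ref{ex1} with $\gamma<1/2$ shows that the improvement is strict.

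Condition (R$^*$) also holds on $J$ in the following situation, modelled on \cite{M2} but with no convexity. Suppose that $L(z,v)<+\infty$ implies $L(z,\lambda v)<+\infty$ for $0<\lambda\le1$, and that, for some $r,C>0$, $L\le C$ on the part of its effective domain lying in $J\times[-r,r]$. Then $g_r^\pm\le\max\{g_\infty^\pm,(1+C)/r\}$ on $J$.
\end{remark}

\end{document}
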